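# Worst-Case Information Rates for Memoryless Repetition Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless repetition channel replaces its input symbols by i.i.d. numbers of copies, possibly none. For every finite alphabet and deletion probability $d<1$, we show that the infimum of the capacity over all finite-mean repetition laws is the capacity of one explicit channel. Every smaller rate is achieved on all these laws at once by codes with a randomized decoder. For binary inputs the infimum lies between $0.019(1-d)$ and $0.117(1-d)$ bits. For binary inputs without deletions it is a single-letter constant $\lambda$ between $0.115$ and $0.117$ bits, and the infimum over laws of mean at most $\mu$ is $\lambda+(\kappa+o(1))/(\ln\mu)^2$ as $\mu\to\infty$. We give an integral formula for $\kappa>0$.

## I. Introduction

Lower bounds on the capacity of channels that delete and duplicate symbols are usually obtained one repetition law at a time. Iyengar, Siegel and Wolf [1] gave a closed-form bound for all channels with i.i.d. deletions and geometric duplications. It subtracts the entropy of the timing errors, and so it vanishes when duplications are frequent. This raises the question of how much capacity independent duplications can actually destroy.

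In this paper, we find the best lower bound that depends only on the alphabet and the deletion probability. It is the capacity of a channel that we call the *peak channel*. Every memoryless repetition channel can be degraded to it, and mixtures of the geometric laws of [1] come arbitrarily close to it. In particular, every binary memoryless sticky channel carries more than $0.115$ bits per symbol, while some carry less than $0.117$. For these channels we also determine how fast the worst case is approached as the mean number of copies grows, including the leading constant.

Section II defines the channels and reviews earlier work. Section III introduces the peak channel and compares it with repetition channels in both directions. Section IV proves the capacity bounds, and Section V lists what remains open.

## II. Repetition Channels

*Remark 1 (Notation).* We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Information is measured in nats unless bits are indicated. Relative entropy is $D(\cdot\|\cdot)$ and $h$ is the binary entropy function. A *run* is a maximal block of equal symbols. The variable $T$ is standard exponential and independent of the channel. Then $G=-\ln T$ has density $g(t)=e^{-t}\exp(-e^{-t})$, mean $\gamma$ (Euler's constant) and variance $\pi^2/6$. Finally, $b_r(u)=ru^{r-1}$ is the density of the maximum of $r$ independent uniform variables on $(0,1)$.

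Let $\mathbb X$ be a finite alphabet. Let $\nu$ be a law on $\{0,1,\dots\}$ with finite mean, generating function $\varphi$, and $d=\nu(0)<1$. The *repetition channel* with law $\nu$ replaces each input symbol $x_i$ by $K_i$ copies, where the $K_i$ are i.i.d. with law $\nu$ and independent of the input. It is *sticky* if $d=0$. We use two known results.

**Theorem 1 (Coding theorem [3]).** *Let $C_n(\nu)$ be $1/n$ times the largest mutual information between an input of length $n$ and the output. The capacity is $C(\nu)=\lim_n C_n(\nu)=\inf_n C_n(\nu)$.*

**Theorem 2 (Run-length reduction [4], [5, Thm. 1]).** *For a binary sticky channel,*
$$C(\nu)=\sup_R \frac{I(R;S)}{\mathsf E R},$$
*where $R$ ranges over finitely supported variables on $\mathbb N$, and $S$ has law $\nu^{*r}$ given $R=r$.*

We also need two standard facts. First, for a channel $r\mapsto W_r$, an input law $P$ with output law $Q_P$, and any $Q$ for which the sum is finite,
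$$I=\sum_r P(r)D(W_r\|Q)-D(Q_P\|Q). \tag{1}$$
Hence $D(W_r\|Q)\le cr$ for all $r$ implies $I/\mathsf ER\le c$ [6]. If $P$ maximizes $I/\mathsf ER$ among laws on $[k]$, with value $c$, the Kuhn–Tucker conditions give $D(W_r\|Q_P)\le cr$ for $r\in[k]$.

Second, suppose two channels have the same $M$ inputs, and their output laws are within total variation $\delta\le 1/2$ for every input. Then their mutual informations satisfy
$$|I-I'|\le \delta\ln M+h(\delta). \tag{2}$$
To see this, couple the two outputs and reveal whether they differ.

**Example 3 (Deletion-duplication channel).** The binary DDC of [1] has $\nu(0)=p_{\mathsf d}$ and $\nu(r)=(1-p_{\mathsf d})(1-p_{\mathsf i})p_{\mathsf i}^{r-1}$ for $r\ge1$. In bits, the lower bound of [1, Prop. 3] reads $C\ge(1-p_{\mathsf d}-H(K_1))^+$. It is zero whenever $p_{\mathsf i}\ge 1/4$.

Sharper bounds are known for particular laws. The first-order Markov rate of the geometric sticky channel is computed in [1], [2]. The numerical bounds of [4], [7] indicate that its capacity stays positive as $p_{\mathsf i}\to1$, and analytical upper bounds appear in [8]. Kovačević [5] determines the capacity exactly for several families of sticky laws. The lower bounds of [9], [10] allow both deletions and duplications, but must be evaluated separately for each law. For the binary deletion channel, Mitzenmacher and Drinea [11] proved $C\ge0.1185(1-d)$ bits, and the constant was raised to $0.1221$ in [12].

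The closest work in method is that of Aghajan and Duman [13], who extend [11] by comparing repetition channels through cascades. We instead compare all laws with a single channel, which is not itself a repetition channel. The only earlier bound uniform in $\nu$ that we know is $C\ge\ln(|\mathbb X|-1)$ for sticky channels, obtained by never repeating an input symbol (see [5]). It is zero for binary inputs.

Some of our tools come from other fields. The randomization in Lemma 4 is the key used in weighted sampling [14]. The invariance of ranks behind Theorem 7 goes back to Lehmann [15]. Stieltjes transforms, used in Lemma 5, are a classical tool for mixtures of exponential and geometric laws [16]. The cube-root optimization in Theorem 9 has the same form as in high-resolution quantization [17].

## III. Repetition Channels and the Peak Channel

The *peak channel* with parameter $d\in[0,1)$ gives the input symbols i.i.d. heights, uniform on $(0,1)$, and deletes those of height at most $d$. For each run of the surviving string, it outputs the symbol and the largest height, called the *peak*. Run lengths are not revealed.

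Let $C_n^\star(d)$ be $1/n$ times its largest mutual information for inputs of length $n$. The output for a concatenation is a function of the outputs for its two parts. So $nC^\star_n(d)$ is subadditive, and we may define
$$C^\star(d)=\lim_n C_n^\star(d)=\inf_n C_n^\star(d).$$

**Lemma 4.** *Let $\nu(0)=d$. In the output of the repetition channel, replace the length $S$ of each run by $\varphi(e^{-T/S})$, using an independent $T$ for each run. For every input, the result is distributed as the output of the peak channel with parameter $d$.*

*Proof.* Give the output symbols i.i.d. uniform labels. The largest label in a run of length $S$ is distributed as $e^{-T/S}$, independently across runs.

Let $M_i$ be the largest label on a copy of $x_i$, with $M_i=0$ if there is no copy. The $M_i$ are i.i.d., and $\mathsf P(M_i\le z)=\mathsf E z^{K_i}=\varphi(z)$. The function $\varphi$ increases continuously and strictly from $d$ to $1$. Therefore $\varphi(M_i)$ equals $d$ exactly when $x_i$ is deleted, and is otherwise uniform on $(d,1)$. Since $\varphi$ commutes with maxima, the claim follows. ∎

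We next construct laws for which this degradation loses almost nothing. Call a distribution function $F$ a *profile* if $F(0)=0$, $F(1)=1$, $F'>0$ on $(0,1)$, and both $F'$ and $\sqrt F$ are Lipschitz on $\mathbb R$. An example is $F(x)=\sin^2(\pi x/2)$ on $[0,1]$.

For $L\ge1$, draw $\xi$ from $F$, and then draw $K$ from the geometric law on $\mathbb N$ with mean $e^{L\xi}$. Let $\nu_L$ be the law of $K$. Its mean is at most $e^L$. The resulting channel is the sticky channel of Example 3, with $p_{\mathsf i}=1-e^{-L\xi}$ drawn afresh for each input symbol.

**Lemma 5.** *Fix a profile, and let $\rho_r(s)=\nu_L^{*r}(s)/\nu_L(s)$. For each fixed $r$, uniformly in $s\in\mathbb N$,*
$$\rho_r(s)=\mathsf E\big[b_r(F(\xi))\mid K=s\big]+O(L^{-2}). \tag{3}$$
*Moreover, there is a constant $c_F$ such that, for all $r$ and $s$,*
$$\rho_r(s)\le r(1+c_FL^{-2})^{r-1}. \tag{4}$$

*Proof.* The density $p(x)=F'(x/L)/L$ of $L\xi$ is $O(L^{-1})$ and has Lipschitz constant $O(L^{-2})$. At the point $1/(1+t)$, the geometric law of mean $e^x$ has generating function $1/(1+te^x)$. Thus the generating function of $\nu_L$ at that point is
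$$\Phi(t)=\int\frac{p(x)\,dx}{1+te^x}=\int_{e^{-L}}^1\frac{p(-\ln\tau)}{\tau+t}\,d\tau. \tag{5}$$

This function is analytic off $[-1,-e^{-L}]$ and vanishes at infinity. The density in the last integral is Lipschitz and vanishes at both endpoints. By the Plemelj formula, $\Phi$ is therefore bounded and has continuous boundary values on each side of the cut. These are complex conjugates, and the value at $-e^{-x}$ from below is
$$z(x)=F(x/L)-\int_0^\infty\frac{p(x+y)-p(x-y)}{e^y-1}\,dy+i\pi p(x).$$
Hence $\operatorname{Re}z=F(x/L)+O(L^{-2})$, $\operatorname{Im}z=O(L^{-1})$, and $|z|\le1+c_FL^{-2}$.

Cauchy's formula, applied to $\Phi^r$ around the cut, gives
$$\Phi(t)^r=\frac1\pi\int\frac{\operatorname{Im}\big(z(x)^r\big)}{1+te^x}\,dx=\int\frac{p(x)\sigma_r(x)}{1+te^x}\,dx,\qquad \sigma_r=\sum_{j=0}^{r-1}z^j\bar z^{\,r-1-j}.$$
Comparing coefficients of the generating functions yields $\rho_r(s)=\mathsf E[\sigma_r(L\xi)\mid K=s]$. The bound $|\sigma_r|\le r|z|^{r-1}$ gives (4). Also, $\sigma_r$ is a polynomial in $\operatorname{Re}z$ and $(\operatorname{Im}z)^2$ that equals $b_r(\operatorname{Re}z)$ when $\operatorname{Im}z=0$. This gives (3). ∎

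## IV. Bounds on Capacity

We begin with two results for arbitrary finite alphabets. The subsections then treat binary channels without and with deletions.

**Theorem 6.** *For every finite alphabet and every $d\in[0,1)$, the infimum of $C(\nu)$ over finite-mean laws with $\nu(0)=d$ equals $C^\star(d)$.*

*Proof.* Lemma 4 and data processing give $C_n(\nu)\ge C_n^\star(d)$. Hence $C(\nu)\ge C^\star(d)$.

For the reverse inequality, fix $n$ and a profile, and take $\nu=d\delta_0+(1-d)\nu_L$. Process the output of the peak channel as follows. Rescale each peak $u$ to $u'=(u-d)/(1-d)$, and replace it by a geometric run length of mean $\exp(LF^{-1}(u'))$.

Condition on the set of deleted positions. The rescaled peaks are then independent, and a run with $r$ survivors has peak density $b_r$. Its simulated length has law
$$s\mapsto\nu_L(s)\,\mathsf E[b_r(F(\xi))\mid K=s].$$
By (3), this is within total variation $O(L^{-2})$ of $\nu_L^{*r}$. Theorem 1 and (2) now give
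$$\limsup_{L\to\infty}C(\nu)\le\limsup_{L\to\infty}C_n(\nu)\le C_n^\star(d).$$
Take the infimum over $n$. ∎

Neither the encoder nor the decoder needs to know the law.

**Theorem 7.** *Fix a finite alphabet, $d\in[0,1)$, and a rate below $C^\star(d)$. There is a sequence of codes of that rate, with randomized decoders that do not depend on $\nu$, whose average error probability tends to zero uniformly over all $\nu$ with $\nu(0)\le d$. No rate above $C^\star(d)$ has this property.*

*Proof.* The last claim follows from Theorem 6.

The decoder draws an independent $T$ for each output run. It keeps only the run symbols and the ranking of the numbers $S/T$. This is also the ranking of the numbers $\varphi(e^{-T/S})$. By Lemma 4, it suffices to decode from the symbols and the ranking of the peaks, for a peak channel with unknown parameter $d'\le d$.

Fix $k\ge2$. Let $W$ be the peak channel with parameter $d$ on $k$ symbols, with its peaks quantized to $k^2$ equal cells of $(d,1)$. Averaging the monotone density $b_r$ over $k^2$ equal cells changes it by at most $r/k^2$ in $L^1$. So the unquantized output can be simulated from that of $W$ within total variation $1/k$. By (2), the capacity $I_k$ of the finite channel $W$ satisfies
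$$I_k\ge kC^\star(d)-\ln(2|\mathbb X|).$$

Draw codewords of length $n=Nk$ with i.i.d. blocks from an optimal input law of $W$, and let $Q$ be its output law. Let $O_{[N]}$ be the outputs of $W$ on the $N$ transmitted blocks, using the actual heights. The decoder forms a list of candidates for $O_{[N]}$ by performing the following steps in every possible way.

1. Delete some number of the lowest-ranked runs. Merge neighbors with equal symbols, keeping the higher rank.
2. Assign cell indices in $[k^2]$ to the remaining runs, monotonically in their ranks.
3. Write the resulting string as a merged concatenation of $N$ outputs of $W$.

Steps 1 and 2 allow at most $(n+1)^{k^2}$ choices. In step 3, each block is specified by its number of runs, whether its first run continues the preceding run, and the cells of its first and last runs. The list therefore has size at most
$$(n+1)^{k^2}\big(2(k+1)k^4\big)^N.$$

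Use the same heights for all $d'\le d$. Raising the parameter of the peak channel is an instance of step 1. Hence the list for $d'$ contains $O_{[N]}$ and is contained in the list for parameter $0$.

Say that a codeword $x$, with blocks $x_1,\dots,x_N$, *matches* $o_{[N]}$ if
$$\sum_{j=1}^N\ln\frac{W(o_j|x_j)}{Q(o_j)}\ge N(I_k-1).$$
Candidates of $Q$-probability zero are discarded. The decoder returns the unique codeword that matches a member of its list, if there is one.

The transmitted word matches $O_{[N]}$ with probability tending to one. By Markov's inequality, an independent word matches a fixed candidate with probability at most $e^{-N(I_k-1)}$. A union bound over the list for parameter $0$ bounds the error for all $d'\le d$ simultaneously. This bound tends to zero at every rate below
$$\frac{I_k-1-\ln\big(2(k+1)k^4\big)}{k}\ \ge\ C^\star(d)-O\Big(\frac{\ln k}{k}\Big).$$
Choose $k$ large, and fix a codebook that is at least as good as the average. ∎

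### A. Information Rates for Sticky Channels

From now on the alphabet is binary. Let $U$ have density $b_r$ given $R=r$, and define
$$\lambda=\sup_R\frac{I(R;U)}{\mathsf ER},$$
where $R$ ranges over finitely supported variables on $\mathbb N$.

**Lemma 8.** *The supremum is attained by a unique finitely supported law $P^\star$, and $0<P^\star(1)<1$. Moreover, $0.0803<\lambda\le0.0809$, so $\lambda$ lies strictly between $0.115$ and $0.117$ bits.*

*Proof.* Let $\lambda_k\ge\lambda_2>0$ be the maximum over laws on $[k]$, where $k\ge2$, and let $q$ be the output density of a maximizer. Then $D(b_r\|q)\le\lambda_kr$ for $r\le k$. Since $q$ is nondecreasing, $\int b_r\ln q\ge\int\ln q$. Thus, for every $r$,
$$D(b_r\|q)\le\ln r+D(b_1\|q)\le\ln r+\lambda_k.$$
Choose $k$ so that $\ln r\le\lambda_2(r-1)$ for all $r>k$. Then $D(b_r\|q)\le\lambda_kr$ for all $r$.

By (1), $\lambda=\lambda_k$, and every maximizer has output density $q$. The coefficients of the polynomial $q$ determine the input law, which proves uniqueness.

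If $P^\star(1)=0$, then $R-1$ is a cheaper input. It carries at least as much information, because taking the maximum of its output and a fresh uniform variable simulates $U$. This contradicts optimality. Also $P^\star(1)<1$, since $\lambda>0$.

For the numerical bounds, let $R_0$ equal $1$ with probability $5/7$ and $7$ with probability $2/7$. Its output density is $q_0(u)=5/7+2u^6$. Integration by parts and the substitution $t=u^6$ give
$$D_r:=D(b_r\|q_0)=\ln\frac{7r}{19}-1+\frac1r+\int_0^1\frac{14\,t^{r/6}}{5+14t}\,dt.$$
Expanding in powers of $1-t$, the integral equals
$$\sum_{j\ge0}\frac{j!\,(14/19)^{j+1}}{(r/6+1)(r/6+2)\cdots(r/6+j+1)}.$$
The terms are positive, with successive ratios below $14/19$. To within $10^{-4}$, the values are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $D_r$ | 0.0808 | 0.0937 | 0.1998 | 0.3032 | 0.3973 | 0.4831 |
| $D_{r+6}$ | 0.5619 | 0.6348 | 0.7028 | 0.7664 | 0.8263 | 0.8828 |

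Hence $\lambda\ge(5D_1+2D_7)/19>0.0803$. The table gives $D_r\le0.0809\,r$ for $r\le12$. For $r\ge12$, the integral decreases in $r$, and $\ln r+1/r$ has derivative at most $11/144<0.0809$. So $D_r\le0.0809\,r$ for all $r$, and (1) gives the upper bound. ∎

Now let $R$ have law $P^\star$ and mean $\bar r$, and let $q$ be the density of $U$. Define
$$m(u)=\mathsf E[R\mid U=u],\qquad v(u)=\operatorname{Var}(R\mid U=u),\qquad w(u)=\frac{q(u)v(u)}{u^2}.$$
The posterior of $R$ is proportional to $P^\star(r)ru^{r-1}$, so $m'(u)=v(u)/u$. By Lemma 8, $v$ is smooth on $[0,1]$, positive on $(0,1]$, and $O(u)$. Thus $w(u)=O(1/u)$, and the constants
$$B=\int_0^1w(u)^{1/3}\,du,\qquad \kappa=\frac{\pi^2B^3}{12\,\bar r}$$
are finite and positive.

**Theorem 9.** *Let $\underline C(\mu)$ be the infimum of the capacity over binary sticky channels whose repetition law has mean at most $\mu$. As $\mu\to\infty$,*
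$$\underline C(\mu)=\lambda+\frac{\kappa+o(1)}{(\ln\mu)^2}.$$
*Consequently $C^\star(0)=\lambda$, and every binary sticky channel with finite mean has capacity strictly above $\lambda$.*

The last sentence follows from the expansion, Theorem 6, and the fact that $\underline C$ is nonincreasing. We prove the two sides of the expansion separately, writing $L=\ln\mu$.

*Proof of the lower bound.* Let $\nu$ be any law on $\mathbb N$ with mean at most $e^L$. Take $R\sim P^\star$, let $S$ be the output run length, and put
$$V=\ln S,\qquad \Psi(y)=\varphi\big(\exp(-e^{-y})\big),\qquad U=\Psi(V+G).$$
By Lemma 4, $U$ has density $b_r$ given $R=r$. Theorem 2 gives $C(\nu)\ge\lambda+\Delta/\bar r$, where
$$\Delta=I(R;S)-I(R;U)=\mathsf E\,D\big(P_{R|S}\,\|\,P_{R|U}\big).$$
We must show that $\liminf L^2\Delta\ge\pi^2B^3/12$ along any sequence of such laws with $L\to\infty$. Passing to a subsequence, we may assume $\Delta=O(L^{-2})$.

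*Step 1: a variational bound.* For every real $\theta$, the variational formula for relative entropy, with test function $r\mapsto\theta(m(u)-r)$, gives
$$D\big(P_{R|S=s}\,\|\,P_{R|U=u}\big)\ge\theta\big(m(u)-\mathsf E[R\mid S=s]\big)-\tfrac12\theta^2v(u)-O(|\theta|^3).$$
The error term is uniform because $R$ is bounded.

Let $\beta$ be a bounded function on $(0,1)$. Let $Z$ be a function of $G$ with mean zero and finite third absolute moment. Substitute $\theta=\beta(\Psi(V))Z/L$ and take expectations. The term containing $\mathsf E[R\mid S]$ vanishes, because $Z$ is independent of $S$. Therefore
$$L^2\Delta\ge L\,\mathsf E\big[\beta(\Psi(V))Z\,m(U)\big]-\tfrac12\mathsf E\big[\beta(\Psi(V))^2Z^2v(U)\big]-O(L^{-1}). \tag{6}$$

The density of $V+G$ is $f(y)=\mathsf E\,g(y-V)=q(\Psi(y))\Psi'(y)$. Set
$$\alpha(u)=\frac{v(u)}{uq(u)},\qquad \zeta(t)=\mathsf E\big[Z\,\mathbf 1\{G>t\}\big].$$
Then $(m\circ\Psi)'=\alpha(\Psi)f$. If $V'$ is an independent copy of $V$, Fubini's theorem gives
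$$\mathsf E\big[\beta(\Psi(V))Z\,m(U)\big]=\mathsf E\int\beta(\Psi(V))\,\alpha(\Psi(y))\,\zeta(y-V)\,g(y-V')\,dy. \tag{7}$$

*Step 2: $\Psi$ varies slowly.* Take $\beta=1$ and $Z=1-e^{-G}$, for which $\zeta=g$. Then (6) and (7) give $\int\alpha(\Psi)f^2=O(L^{-1})$. For $0\le y'-y\le2\sqrt L$, the Cauchy–Schwarz inequality yields
$$\int_{\Psi(y)}^{\Psi(y')}\sqrt\alpha\,q=\int_y^{y'}\sqrt{\alpha(\Psi)}\,f=O(L^{-1/4}).$$
The fixed function $\sqrt\alpha\,q$ is continuous and positive on $(0,1)$. Hence
$$\sup_{|y-y'|\le2\sqrt L}|\Psi(y)-\Psi(y')|\to0. \tag{8}$$
In particular, $\Psi(V)-U\to0$ in probability, and the law of $\Psi(V)$ converges to the law with density $q$.

*Step 3: a positive definite kernel.* From now on take $Z=G-\gamma$. Then $\zeta$ is nonnegative and bounded, has exponentially decaying tails, and has integral $\operatorname{Var}G=\pi^2/6$. Let $\mathcal K$ be the even part of the function $t\mapsto\int\zeta(y-t)g(y)\,dy$. It is continuous and nonnegative, with integral $\pi^2/6$.

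Integration by parts gives $\int\zeta(t)e^{i\omega t}dt=\mathsf E[Ze^{i\omega G}]/(i\omega)$. If $G'$ is an independent copy of $G$, then $G-G'$ is logistic, with characteristic function $\pi\omega/\sinh\pi\omega$. Exchanging $G$ and $G'$, we obtain
$$\widehat{\mathcal K}(\omega)=\frac{\mathsf E[Z\sin\omega(G-G')]}{\omega}=\frac{\mathsf E[(G-G')\sin\omega(G-G')]}{2\omega}=-\frac1{2\omega}\frac{d}{d\omega}\frac{\pi\omega}{\sinh\pi\omega}\ge0.$$

So $\langle\sigma,\sigma'\rangle=\iint\mathcal K(x-x')\,d\sigma(x)\,d\sigma'(x')$ is a positive semidefinite form on finite measures. Let $\sigma$ be a positive measure of mass $|\sigma|$ on $[0,L+\sqrt L]$, and let $\sigma'$ be Lebesgue measure on $[-\sqrt L,L+2\sqrt L]$. Then
$$\langle\sigma,\sigma'\rangle\ge\big(\tfrac{\pi^2}6-o(1)\big)|\sigma|,\qquad \langle\sigma',\sigma'\rangle\le\tfrac{\pi^2}6(L+3\sqrt L).$$
By the Cauchy–Schwarz inequality,
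$$\langle\sigma,\sigma\rangle\ge\Big(\frac{\pi^2}6-o(1)\Big)\frac{|\sigma|^2}{L}. \tag{9}$$

*Step 4: the constant.* Let $\beta\ge0$ be continuous with compact support in $(0,1)$. Put $a=\sqrt{\alpha\beta}$ and $a_\eta=(a-\eta)^+$, where $\eta>0$. Whenever $u,u',u''$ are sufficiently close to one another,
$$\beta(u)\alpha(u'')\ge a_\eta(u)a_\eta(u').$$
This is trivial if $a(u)\le\eta$. Otherwise, by uniform continuity, the left side is at least $a(u)^2-\eta^2$ and the right side is at most that.

By (8), this inequality applies in (7) whenever $y$ is within $\sqrt L$ of both $V$ and $V'$. The integrand in (7) is nonnegative, and the integral of $\zeta(y-V)g(y-V')$ over the remaining $y$ is $o(L^{-1})$. Thus (7) is at least
$$\mathsf E\big[a_\eta(\Psi(V))\,a_\eta(\Psi(V'))\,\mathcal K(V-V')\big]-o(L^{-1}).$$

We have $V\ge0$, and $\mathsf P(V>L+\sqrt L)\le\bar re^{-\sqrt L}$ by Markov's inequality. Apply (9) to the law of $V$, weighted by $a_\eta\circ\Psi$ and restricted to $[0,L+\sqrt L]$. By Step 2, its mass tends to $\int a_\eta q$. Step 2 and the independence of $Z$ and $V$ also show that the second expectation in (6) tends to $(\pi^2/6)\int\beta^2vq$. Letting $\eta\to0$ gives
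$$\liminf L^2\Delta\ge\frac{\pi^2}6\left[\Big(\int_0^1\sqrt{\alpha\beta}\,q\Big)^2-\frac12\int_0^1\beta^2vq\right].$$

Finally, let $\beta$ increase to $B\alpha^{1/3}v^{-2/3}$. Since $(\alpha^2/v)^{1/3}q=w^{1/3}$, the bracket tends to $B^3-B^3/2$. This proves the lower bound. ∎

*Proof of the upper bound.* Fix a profile $F$ and use the law $\nu_L$ of Section III. Fix $k$ so that $P^\star$ is supported on $[k]$ and
$$\ln\frac{2r}{P^\star(1)}\le\frac{\lambda r}2\qquad\text{for all }r>k. \tag{10}$$
For a law $P$ on $[k]$, let $\Delta(P)=I(R;S)-I(R;U)$ be the information lost in Lemma 4 when $R\sim P$.

*Step 1: a formula for the loss.* In Steps 1–3, expectations refer to a single input symbol. Thus $(\xi,K)$ is as in Lemma 5, and $U=\varphi(e^{-T/K})$ is uniform. Lemma 4 gives $\mathsf E[\rho_r(K)\mid U]=b_r(U)$. With $\psi(x,y)=x\ln(x/y)-x+y$, it follows that
$$\Delta(P)=\mathsf E\left[\sum_rP(r)\,\psi\big(\rho_r(K),b_r(U)\big)-\psi\Big(\sum_rP(r)\rho_r(K),\sum_rP(r)b_r(U)\Big)\right]. \tag{11}$$
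The function $\psi$ is nonnegative and jointly convex. So the integrand lies between zero and its first sum.

*Step 2: first-order expansions.* Put
$$\xi_0=\frac{\ln K}L,\qquad A=L\xi-\ln K,\qquad \tilde G=-\ln\big(K(e^{T/K}-1)\big).$$
Given $\xi$, the variable $K$ has mean $e^{L\xi}$ and point probabilities at most $e^{-L\xi}$. Hence $\mathsf P(|A|>t)\le2e^{-t}$. In particular, $\xi_0-\xi\to0$ and $K\to\infty$ in probability. Also, $G-T/K\le\tilde G\le G$.

Given $K=s$, the density of $A$ is proportional to
$$F'\Big(\frac{\ln s+t}L\Big)\,e^{-t}\Big(1-\frac{e^{-t}}s\Big)^{s-1},\qquad t>-\ln s.$$
For $s\ge2$, the last factor is at most $\exp(-e^{-t}/2)$. By dominated convergence, the normalized density tends to $g$ and its mean tends to $\gamma$, uniformly for $(\ln s)/L$ in compact subsets of $(0,1)$. Thus $\mathsf E[A\mid K]\to\gamma$ in probability.

By (3) and (5),
$$\rho_r(K)=\mathsf E\Big[b_r\Big(F\big(\xi_0+\tfrac AL\big)\Big)\,\Big|\,K\Big]+O(L^{-2}),\qquad U=\int F\Big(\xi_0+\frac{\tilde G-y}L\Big)\frac{e^y\,dy}{(1+e^y)^2}. \tag{12}$$
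The logistic density in the last integral has mean zero. Taylor expansion at $\xi_0$ now shows that, in probability, $U-F(\xi)\to0$ and
$$L\big(\rho_r(K)-b_r(U)\big)-(\gamma-G)\,F'(\xi)\,b_r'(F(\xi))\to0. \tag{13}$$

*Step 3: passing to expectations.* The function $\sqrt F$ is Lipschitz, and $\sqrt{b_r(u)}$ is a Lipschitz function of $\sqrt u$. Apply Minkowski's inequality to the two averages in (12), comparing each with its value at $\xi_0$. For $r\le k$, this gives
$$\big|\sqrt{\rho_r(K)}-\sqrt{b_r(U)}\big|=O(J/L),\qquad J=1+|G|+T+\mathsf E[A^2\mid K]^{1/2}.$$
Every moment of $J$ is bounded uniformly in $L$.

We also have $\psi(x,y)=O\big((\sqrt x-\sqrt y)^2(1+\ln^+(x/y))\big)$, as is seen by letting $x/y$ tend to $0$, $1$ and $\infty$. Since $\rho_r$ is bounded by (4),
$$L^2\psi\big(\rho_r(K),b_r(U)\big)=O\big(J^2(1+\ln(1/U))\big).$$
The right side has bounded second moment. So $L^2$ times the integrand in (11) is uniformly integrable. In particular, $\Delta(P)=O(L^{-2})$ uniformly over laws $P$ on $[k]$.

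For $y>0$, we have $\psi(x,y)\sim(x-y)^2/(2y)$ as $x\to y$. Moreover,
$$\sum_rP^\star(r)\frac{(b_r')^2}{b_r}-\frac{(q')^2}q=w.$$
Therefore (11) and (13) give, whenever $P_L\to P^\star$,
$$L^2\Delta(P_L)\to\frac{\pi^2}{12}\int_0^1w(F(x))\,F'(x)^3\,dx. \tag{14}$$

*Step 4: optimizing the input.* Let $P_L$ maximize $I(R;S)/\mathsf ER$ among laws on $[k]$, with value $c_L\ge\lambda$ and output law $Q_L$. Since $\Delta(P_L)\to0$, every limit point of $P_L$ attains $\lambda$ in the problem of Lemma 8. Hence $P_L\to P^\star$.

For $r\le k$, the Kuhn–Tucker conditions give $D(\nu_L^{*r}\|Q_L)\le c_Lr$. For $r>k$, use $Q_L\ge P_L(1)\nu_L$ together with (4) and (10). For large $L$, uniformly in $r>k$,
$$D(\nu_L^{*r}\|Q_L)\le\ln\frac{2r}{P^\star(1)}+\frac{c_Fr}{L^2}\le c_Lr.$$
By (1) and Theorem 2, $C(\nu_L)=c_L$. With (14), we obtain
$$C(\nu_L)\le\lambda+\frac{\Delta(P_L)}{\mathsf E_{P_L}R}=\lambda+\frac{\pi^2+o(1)}{12\,\bar r\,L^2}\int_0^1w(F)\,(F')^3. \tag{15}$$

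*Step 5: optimizing the profile.* For $j\ge1$, let
$$f_j(u)=t_j\min\big\{Bw(u)^{-1/3},\ j\sqrt{u(1-u)}\big\},$$
where $t_j$ is chosen so that $\int_0^1du/f_j(u)=1$. By dominated convergence, $t_j\to1$.

Define $F$ by $F^{-1}(u)=\int_0^udt/f_j(t)$, so that $F'=f_j(F)$. Because $w=O(1/u)$, the second term attains the minimum near both endpoints. Hence $f_j^2$ is Lipschitz and $f_j=O(\sqrt{u(1-u)})$. It follows that $F'$ and $\sqrt F$ are Lipschitz, so $F$ is a profile. For this profile,
$$\int_0^1w(F)\,(F')^3=\int_0^1wf_j^2\le t_j^2B^3.$$
Insert this in (15), let $L\to\infty$, and then let $j\to\infty$. ∎

### B. Information Rates with Deletions

**Proposition 10.** *For the binary alphabet and every $d\in[0,1)$, in bits,*
$$0.019\,(1-d)\le C^\star(d)\le(1-d)\,C^\star(0)<0.117\,(1-d).$$

*Proof.* We use bits throughout. Suppose the input has a random length $\Lambda$ taking at most $M$ values. Conditioning on $\Lambda$ shows that the mutual information over the peak channel is at most
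$$\log_2M+\mathsf E\big[\Lambda\,C^\star_\Lambda(d)\big], \tag{16}$$
where an empty input contributes zero.

After rescaling heights, the peak channel with parameter $d$ is a deletion channel followed by the peak channel with parameter $0$. Apply (16) to the second stage, whose input length is binomial with mean $(1-d)n$. Letting $n\to\infty$ gives $C^\star(d)\le(1-d)C^\star(0)$. The last inequality follows from Lemma 8 and Theorem 9.

For the lower bound, put $\delta=1-d$ and $\ell=\lfloor5/\delta\rfloor$. Since $\ln(1/d)\ge\delta/(1-\delta/2)$, we have $d^\ell\le e^{-5}$. Send $N$ alternating runs of lengths $\ell R_1,\dots,\ell R_N$, where the $R_i$ are independent copies of the variable $R_0$ from Lemma 8.

Let $M_i$ be the largest height in the $i$th input run. Given $R_i=r$, the variable $M_i^\ell$ has density $b_r$. Hence
$$I(R_i;M_i)=\frac{5D_1+2D_7}{7\ln2}>0.314.$$
Let $\chi_i$ indicate the event $M_i\le d$, on which the whole run is deleted. Its probability is
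$$\varepsilon\le\tfrac57e^{-5}+\tfrac27e^{-35}<0.005.$$
Since $R_i$ takes two values, $I(R_i;\max\{M_i,d\})>0.314-\varepsilon$.

The output $O$ and the indicators $\chi_{[N]}$ determine $\max\{M_i,d\}$ whenever $\chi_{i-1}=\chi_{i+1}=0$. This event is independent of $(R_i,M_i)$. As the $R_i$ are independent,
$$I(R_{[N]};O)\ge\sum_iI(R_i;O,\chi_{[N]})-H(\chi_{[N]})\ge(N-2)(0.995)^2(0.309)-Nh(0.005).$$
This exceeds $0.26N$ for large $N$. The input length lies between $N$ and $7\ell N$, and its mean is $19\ell N/7\le95N/(7\delta)$. By (16),
$$C^\star(d)\ge\frac{0.26\cdot7\delta}{95}>0.019\,\delta.\qquad∎$$

By Theorem 6, the DDC of Example 3 therefore has capacity at least $0.019(1-p_{\mathsf d})$ bits on the whole square $(p_{\mathsf d},p_{\mathsf i})\in[0,1)^2$. So the upper bound $1-p_{\mathsf d}$ of [1, Prop. 3] is tight up to an absolute factor. This remains true when the geometric duplications are replaced by any other i.i.d. law of finite mean.

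## V. Conclusions

The peak channel gives the best capacity bound that holds for all memoryless repetition laws with a given deletion probability, and a decoder based on ranks achieves it without knowing the law. For binary sticky channels the bound is about $0.116$ bits. Laws of mean at most $\mu$ exceed it by at least $(\kappa-o(1))/(\ln\mu)^2$, and mixtures of geometric laws match this excess.

Two questions remain open. For $d>0$, our formula for $C^\star(d)$ is a limit over block lengths, and Proposition 10 determines its binary value only within a factor of about six. Also, the codes of Theorem 7 are random and decoded by exhaustive search. Efficient codes with the same uniform guarantee would be of interest.
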